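# Sharp Trade-Off Between Path Optimality and Small Measurement Noise in Hybrid Navigation Around a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to optimal a hybrid feedback can be if it must steer a point-mass robot around one spherical obstacle in $\mathbb R^n$ and tolerate measurement noise of small size $\delta$. Let $\varepsilon$ be its worst noise-free excess path length, over all initial positions and all initial controller states. There is a sharp threshold at $\varepsilon=\kappa\delta$. In the plane, $\kappa=2$. In every dimension $n\ge3$, $\kappa=\sqrt2-1$ for controllers whose memory changes only at jumps, and $\kappa=1-\sin1$ for general hybrid controllers. If $\varepsilon/\delta$ is below $\kappa$ by a fixed amount, some piecewise continuous noise causes a detour whose length does not vanish with $\delta$. For any fixed ratio above $\kappa$, we construct a well-posed controller with global asymptotic stability. Under any such noise, and from a bounded set of initial positions, it reaches the $2\delta$-neighborhood of the target with a detour $O(\delta)$, using a safety margin $2\delta$ included in the obstacle radius.

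## I. Introduction

Feedback navigation among obstacles goes back to artificial potentials [1] and navigation functions [2]. For topological reasons, smooth time-invariant feedback reaches the target at best from almost every initial position [2]. Discontinuous feedback can remove the exceptional positions, but arbitrarily small measurement noise may then hold the robot at a decision boundary [3], [4]. Hysteresis is the standard remedy, and it underlies the hybrid controllers of [4]–[7]. Near-optimality has been studied for more general systems. Ancona and Bressan [8] constructed nearly time-optimal patchy feedbacks, and Prieur and Trélat [9] constructed nearly time-optimal hybrid feedbacks that withstand sufficiently small perturbations. For a single ball, Cheniouni, Berkane and Tayebi obtained shortest paths from almost every position in [10], and from every position by hybrid feedback in [11]. The latter result needs the mode, and in three dimensions the virtual destinations, to be initialized according to the starting position [11, Remark 1]. After a disturbance, this relation between position and memory can be lost. To our knowledge, no earlier work determines how much optimality must be given up, from arbitrary states, for a prescribed noise level.

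This paper answers that question to first order in the noise level $\delta$, in the setting of [11]. Take the excess length over all initial positions and controller states, and require the detour under noise to vanish as $\delta\to0$. Then the least possible excess is $(\kappa+o(1))\delta$, with $\kappa$ as in Table I.

**Table I.** The constant $\kappa$.

| Class of controllers | $n=2$ | $n\ge3$ |
|---|---|---|
| Logic-based (memory constant during flows, as in [11]) | $2$ | $\sqrt2-1\approx0.414$ |
| General (clocks and observers allowed) | $2$ | $1-\sin1\approx0.159$ |

The lower bounds assume neither continuity of the controller nor a bound on its memory. The matching logic-based controllers have finitely many modes. Thus three modes are as good as any memory in the plane, whereas for $n\ge3$ an odometer does strictly better than any number of modes.

## II. Notations and Preliminaries

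We write $|x|$ for the Euclidean norm, $\angle(x,y)$ for the angle between nonzero vectors, and $\mathcal B(x,r)$ for a closed ball. The obstacle is normalized to $\mathcal B(0,1)$, so the free space is $\mathcal X=\{x\in\mathbb R^n:|x|\ge1\}$, with $n\ge2$. The target is $x_d=-Dp$, where $|p|=1$ and $D>1$.

Let $E$ be the hyperplane through the origin orthogonal to $p$, and let $x^\perp$ be the projection of $x$ onto $E$. Wherever they are defined, set
$$\xi(x)=\frac{x}{|x|},\qquad \varphi(x)=\angle(x,p),\qquad \omega(x)=\frac{x^\perp}{|x^\perp|},\qquad w(x)=\cos\varphi\;\omega-\sin\varphi\;p .$$

For $0<\rho\le1$, let $V_\rho(x)$ be the length of a shortest path from $x$ to $x_d$ in $\{|x|\ge\rho\}$. The shadow region is
$$\mathcal S_\rho=\{x:|x|\ge\rho,\ \alpha_\rho(x)\ge0\},\qquad \alpha_\rho(x)=\pi-\varphi(x)-\arccos\frac\rho D-\arccos\frac{\rho}{|x|}.$$
It contains every $x$ with $|x|\ge\rho$ and $\varphi(x)\le\arcsin(\rho/D)$. Outside the shadow, $V_\rho(x)=|x-x_d|$. Inside it, a shortest path consists of a tangent, an arc and a tangent, so
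$$V_\rho(x)=\sqrt{|x|^2-\rho^2}+\rho\,\alpha_\rho(x)+\sqrt{D^2-\rho^2}.$$
Away from $x_d$ and the half-line $\varphi=0$, the function $V_\rho$ is $C^1$, and
$$N_\rho(x):=-\nabla V_\rho(x)=\begin{cases}(x_d-x)/|x_d-x|,&x\notin\mathcal S_\rho,\\ -\cos\theta_\rho\,\xi+\sin\theta_\rho\,w,&x\in\mathcal S_\rho,\end{cases}\tag{1}$$
where $\theta_\rho(x)=\arcsin(\rho/|x|)$. The two unit vectors in (1) agree where $\alpha_\rho=0$. We omit the index when $\rho=1$.

Hybrid time domains and solutions are as in [12]. The *hybrid basic conditions* [12, Assumption 6.5] hold if the flow and jump sets are closed, the flow map is continuous, and the jump map is locally bounded with closed graph and nonempty values.

## III. Problem Formulation

A hybrid controller $K$ has a memory $m$ in a subset $\mathcal M$ of a Euclidean space. It reads the measurement $y=x+e(t)$, and the closed loop is
$$\begin{cases}\dot x=u(y,m),\quad \dot m=f(y,m),&(y,m)\in\mathcal F,\\ x^+=x,\quad m^+\in G(y,m),&(y,m)\in\mathcal J.\end{cases}\tag{2}$$
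We call $K$ *logic-based* if $f\equiv0$, even when $\mathcal M$ is infinite. The *general* class places no restriction on $f$.

A *$\delta$-noise* is a right-continuous function $e$ with $|e|\le\delta$, with left limits, and with finitely many discontinuities on bounded intervals. No bound is placed on its rate of change. The flow conditions in (2) hold for almost all $t$, and a jump at time $t$ uses $e(t)$. Solutions with $e\equiv0$ are called *nominal*.

The controller is *admissible* if nominal solutions exist from every point of $\mathcal X\times\mathcal M$, and every maximal one is defined for all $t\ge0$, stays in $\mathcal X\times\mathcal M$, and satisfies $x\to x_d$. Its *nominal excess* is
$$\varepsilon(K)=\sup\{\operatorname{length}(x)-V(x(0))\},$$
where the supremum is over all these solutions.

Fix $R\ge2D$. Let $\ell_\delta(x)$ be the length traveled before the first visit to $\mathcal B(x_d,2\delta)$, or the whole length if there is no visit. The *detour under noise* is
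$$\Delta(K,\delta)=\sup\{\ell_\delta(x)-V(x(0))\},$$
where the supremum is over all $\delta$-noises and all solutions starting in $(\mathcal X\cap\mathcal B(0,R))\times\mathcal M$.

The problem is to minimize $\varepsilon(K)$ while keeping $\Delta(K,\delta)$ small. The obstacle radius is understood to include a safety margin. Our controllers use at most $2\delta$ of this margin under noise. The lower bounds involve only true and measured positions in $\mathcal X$.

## IV. Sets Definition

The robot has to choose a side only near the half-line $\varphi=0$. The following sets describe this region for small $\delta$.

- The *measurement domain* is $\mathcal Y=\{y:|y|\ge1/2\}$. We write $\bar y=y$ if $|y|\ge1$, and $\bar y=\xi(y)$ otherwise.
- The *lateral coordinate* is $\chi(y)=\xi(y)^\perp/\delta\in E$. Near the obstacle, a $\delta$-noise perturbs it by at most $1+O(\delta)$.
- The *decision cones* are $\mathcal C_k=\{y\in\mathcal Y:p\cdot y>0,\ |\chi(y)|\le k\}$.
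- The *decision disc* is $\mathcal Z=\{z\in E:|z|\le6\}$.

## V. Control Design

Away from the decision cones, the robot follows the optimal field $N$. Inside them, it moves along the cone enclosing the obstacle, as in [10], [11], and a *selector* chooses the side.

A selector is a hybrid system with input $z\in\mathcal Z$, state $m$ in a compact set $\mathcal Q$, and a unit vector $a\in E$ as output. It runs in its own time $s$, and primes denote derivatives in $s$. Its data are denoted by $(\mathcal F_\Lambda,f_\Lambda,\mathcal J_\Lambda,G_\Lambda)$. Fix a design parameter $0<\lambda\le1/100$.

### A. Selector for $n=2$

This is ordinary hysteresis. The state $a$ is one of the two unit vectors of the line $E$. It stays constant while $a\cdot z\ge-1-\lambda$, and jumps to $-a$ when $a\cdot z\le-1-\lambda$.

### B. Selectors for $n\ge3$

The selector stores an estimate $g\ne0$ of the true lateral position. Among the directions that do not oppose $g$, it chooses one that is nearly the best for the measurement $z$. With $\hat g=g/|g|$, define
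$$P(z,g)=z+\max\{0,-\hat g\cdot z\}\,\hat g,\qquad q(z,g)=|P(z,g)|.$$
Since $\dim E\ge2$,
$$q(z,g)=\max\{a\cdot z:a\in E,\ |a|=1,\ a\cdot g\ge0\}=\operatorname{dist}\bigl(z,\{-\tau g:\tau\ge0\}\bigr).\tag{3}$$

Let $h=\lambda^3$ and $\Sigma=\{g\in E:\lambda\le|g|\le8\}$. The state space is
$$\mathcal Q=\{(g,a)\in\Gamma\times\mathbb A:\ a\cdot g\ge h|g|\},$$
where the sets $\Gamma$ and $\mathbb A$ depend on the class.

- *Logic-based selector.* $\Gamma$ is a finite $h$-dense subset of $\Sigma$, and $\mathbb A$ is a finite $h$-dense subset of the unit sphere of $E$. During flows, $g'=a'=0$.
- *Dynamic selector.* $\Gamma=\Sigma$, and $\mathbb A$ is the whole unit sphere of $E$. During flows, $g'=a$ and $a'=0$, so $g$ acts as an odometer.

For both selectors, the flow set is given by
$$|z-g|\le1+6\lambda\quad\text{and}\quad a\cdot z\ge q(z,g)-2\lambda^2.\tag{4}$$
There are two kinds of jumps.

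- **(J1)** If $|z-g|\ge1+6\lambda$, let $d=(z-g)/|z-g|$. Then $g^+$ is any point of $\Gamma$ within distance $h$ of $g+\tau d$ for some $\tau\in[\lambda,4\lambda]$.
- **(J2)** If $a\cdot z\le q(z,g)-2\lambda^2$, then $g^+=g$.

In both cases, $a^+$ is any vector satisfying
$$(g^+,a^+)\in\mathcal Q,\qquad a^+\cdot z\ge q(z,g^+)-\lambda^2.\tag{5}$$
Rule (J1) is a relaxation step in the spirit of [13]. It moves the estimate only when the measurement proves it wrong.

### C. Hybrid Control

Let $\mathcal M=\mathcal Q\cup\{0\}$, where the isolated point $0$ is the *optimal mode*. Write $\xi=\xi(y)$, $\theta=\theta(\bar y)$ and $\sigma=\sqrt{\max\{0,1-|y|\}}$. For $m\in\mathcal Q$ with output $a$, set
$$\begin{aligned}u(y,0)&=\min\{1,|\bar y-x_d|\}\,N(\bar y)+\sigma\xi,&f(y,0)&=0,\\ u(y,m)&=-\cos\theta\,\xi+\sin\theta\Bigl(a-\frac{a\cdot\xi}{p\cdot\xi}\,p\Bigr)+\sigma\xi,&f(y,m)&=\frac{f_\Lambda(m)}{\delta|\bar y|^2},\end{aligned}\tag{6}$$
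with $u(x_d,0)=0$. The vector in parentheses is orthogonal to $\xi$, and its projection onto $E$ is $a$.

Mode $0$ flows when $y\in\overline{\mathcal Y\setminus\mathcal C_3}$, and jumps to a fixed element of $\mathcal Q$ when $y\in\mathcal C_3$. A state $m\in\mathcal Q$ follows the flow and jump rules of the selector, with $z=\chi(y)$, when $y\in\mathcal C_6$. It jumps to $0$ when $y\in\overline{\mathcal Y\setminus\mathcal C_6}$. Where several rules apply, any of them may be used.

## VI. Main Result

Throughout this section, $\kappa$ is the entry of Table I for the dimension and class under consideration. The first lemma shows that a nearly optimal controller must leave the half-line $\varphi=0$ almost radially when it is close to the obstacle.

**Lemma 1.** *Let $0<\mu\le1/10$, $H=\min\{1/D,\mu^2/36\}$, $x_H=(1+H)p$ and $0<\delta\le H/100$. Let $K$ be admissible with $\varepsilon(K)\le2\delta$. Every maximal nominal solution starting at a position $y_0\in\mathcal B(x_H,3H/4)$ with $|y_0^\perp|<2\delta$ reaches $|y^\perp|=2\delta$ after a length at most $5\delta$. Until then, its position $y$ and traveled length $\ell$ satisfy*
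$$\ell\le|y^\perp|-|y_0^\perp|+\varepsilon(K)+5\mu\delta.\tag{7}$$

*Proof.* See Appendix A.

Noise can use this forced motion to bring the robot back to the half-line repeatedly.

**Theorem 1 (Lower bound).** *Let $0<\eta\le\kappa$. There are $c_0,\delta_0>0$, depending only on $\eta$ and $D$, such that for $0<\delta\le\delta_0$, every admissible controller $K$ of the class satisfies*
$$\varepsilon(K)\le(\kappa-\eta)\delta\quad\Longrightarrow\quad\Delta(K,\delta)\ge c_0.$$
*The detour can be forced from any initial memory, with the true and measured positions staying in $\mathcal X$.*

*Proof.* See Appendix B.

For the converse, we first study the selectors alone. A *$\nu$-run* is a solution of a selector with input $z(s)\in\mathcal Z$, together with an absolutely continuous true position $\zeta(s)\in E$, such that
$$|z-\zeta|\le1+\nu,\qquad|\zeta'-a|\le\nu.$$
The run is *exact* if $z=\zeta$ and $\zeta'=a$. For the general class and $n\ge3$, we use the dynamic selector.

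**Lemma 2.** *The selectors satisfy the hybrid basic conditions, and their flows do not leave $\mathcal Q$. Given $\eta>0$, for every sufficiently small $\lambda$ there are $\nu,L>0$ such that:*

i) *Every exact run of duration $s$ satisfies $s\le|z(s)|-|z(0)|+\kappa+\eta/2$.*

ii) *Every $\nu$-run has duration at most $L$. No $\nu$-run has infinitely many jumps with the values of $z$ at the jumps forming a convergent sequence.*

*Proof.* See Appendix C.

**Theorem 2 (Matching controllers).** *Let $\eta>0$ and fix $\lambda$ as in Lemma 2. There are $C,\delta_0>0$, depending on $\eta,\lambda,n,D,R$, such that for $0<\delta\le\delta_0$ the controller $K$ of Section V has the following properties.*

i) *It is admissible. The nominal closed loop satisfies the hybrid basic conditions, and $\{x_d\}\times\{0\}$ is globally asymptotically stable on $\mathcal X\times\mathcal M$.*

ii) *$\varepsilon(K)\le(\kappa+\eta)\delta$.*

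iii) *Under any $\delta$-noise, every maximal solution from $(\mathcal X\cap\mathcal B(0,R))\times\mathcal M$ is defined for all $t\ge0$, has finitely many jumps, and satisfies $|x|\ge1-2\delta$. It enters $\mathcal B(x_d,2\delta)$ in finite time and remains there. Moreover, $\Delta(K,\delta)\le C\delta$.*

iv) *The logic-based controllers have a finite number of modes, independent of $\delta$. For $n=2$ there are three.*

*Proof.* See Appendix D.

Letting $\eta\to0$ in the two theorems gives the sharp constant.

**Corollary 1.** *Suppose $T(\delta)\to0$ and $T(\delta)/\delta\to\infty$ as $\delta\to0$. Then, over the admissible controllers of the class,*
$$\lim_{\delta\to0}\ \frac1\delta\,\inf\{\varepsilon(K):\Delta(K,\delta)\le T(\delta)\}=\kappa.$$

**Remark 1.** Taking $\eta=\kappa$ in Theorem 1 shows that a controller which is exactly optimal from every state suffers a fixed detour under arbitrarily small noise. Hence an initialization rule such as [11, Remark 1] cannot be dropped without losing either exact optimality or robustness of the path length. The proof uses near-optimality only at states obtained from the initial one by nominal motion and by displacements of the position of length at most $2\delta$. It therefore also covers initialized controllers that must remain near-optimal after such pushes.

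**Remark 2.** Unlike the initialized controller of [11], the control (6) is discontinuous at jumps. For $n\ge3$, Theorem 2 gives finitely many jumps for each noise, but no bound that is uniform over all noises.

## VII. Worst-Case Examples

The following exact runs, idealized to $\lambda=0$, illustrate where the constants come from. The loss is the duration minus the gain in $|z|$.

- *Plane.* Starting from $z=-a$, the robot crosses the axis and reaches $z=a$. The loss is $2$.
- *Logic-based selector.* Let $|z|=1/\sqrt2$, with $g$ very small and opposite to $z$. The robot moves perpendicularly to $g$ for a time $1/\sqrt2$, until $|z|=1$ and the estimate is corrected. The loss is $\sqrt2-1$.
- *Dynamic selector.* Let $|g|=\cos1$ and $z=-(1-\cos1)\hat g$. The estimate turns through one radian on its circle, which takes a time $\cos1$. Meanwhile $|z|$ grows to $\sin1$. The loss is $1-\sin1$.

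## VIII. Conclusion

For one spherical obstacle and small measurement noise, we have found the least nominal excess, over all initial states, that is compatible with a vanishing detour under noise. The answer depends only on whether $n=2$ and on whether the memory can evolve between jumps. It remains open whether the same constants hold for logic-based controllers with a uniform bound on the number of jumps, and what they become if only convergence is required under noise.

## IX. Appendix

### A. Proof of Lemma 1

On $\mathcal B(x_H,H)\subset\mathcal X$ we have $\sin\varphi\le H\le1/D$ and $|x|\le1+2H$. This ball therefore lies in the shadow. Off the axis, (1) gives
$$\bigl|\nabla(V+|x^\perp|)\bigr|\le\cos\theta+(1-\sin\theta)+|w-\omega|\le2\sqrt H+4H\le\mu.$$
Hence $V+|x^\perp|$ is $\mu$-Lipschitz on this ball.

The part of the solution after $y$ has length at least $V(y)$, so $\ell+V(y)\le V(y_0)+\varepsilon(K)$. While the solution stays in the ball, it follows that
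$$(1-\mu)\ell\le|y^\perp|-|y_0^\perp|+\varepsilon(K).$$
If also $|y^\perp|\le2\delta$, this gives $\ell\le5\delta<H/4$, and then (7). Thus the solution cannot leave the ball before $|y^\perp|=2\delta$. It must leave eventually, because it converges to $x_d$. ∎

### B. Proof of Theorem 1

Misreporting the side of the decision boundary is the classical device of [3], [4]. The constants come from choosing where and for how long to do it.

Set $\mu=\eta/20$, take $H$ and $x_H$ from Lemma 1, and let $\delta_0=\min\{H/100,(D-1)/4\}$. Start at $x_H$ with any memory. We build the noise in *rounds*. Each round takes a finite positive time, covers a length between $\mu^2\delta$ and $10\delta$, and ends with $|x^\perp|\le\delta$. We begin a new round as long as the total length is below $H/2$. All nominal solutions used in the rounds then start in $\mathcal B(x_H,3H/4)$, and all true and measured positions stay in $\mathcal B(x_H,H)$.

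In Cases 1 and 2, lengths are measured in units of $\delta$. Inequality (7) becomes
$$\ell\le|y^\perp|-|y_0^\perp|+\kappa-15\mu.\tag{8}$$

**Case 1: General controllers.** This case includes logic-based controllers for $n=2$. Put $r_0=2\mu$ if $n=2$, and $r_0=\cos1$ if $n\ge3$.

A round starts with $|x^\perp|\le r_0-\mu$. Apply $e=0$ until $|x^\perp|=r_0$, and let $b=x^\perp/r_0$ at that moment. Then apply the constant noise $e=-b$. The pair $(y,m)$ is now a nominal solution, with $|y_0^\perp|=1-r_0$.

We claim that $|x^\perp|$ falls to $r_0-\mu$ no later than $|y^\perp|$ reaches $2$. This event ends the round, whose length is then between $\mu$ and $10$.

Suppose the claim fails. At the first moment when $|y^\perp|=2$, write $y^\perp=2v$, so that $x^\perp=b+2v$. By (8), the length traveled under the noise $-b$ satisfies
$$\ell\le1+r_0+\kappa-15\mu.\tag{9}$$

If $n=2$, then $x^\perp$ has not changed sign, so $v=b$ and $\ell\ge3-r_0$. This contradicts (9), since $\kappa=2$ and $r_0=2\mu$.

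If $n\ge3$ and $v\cdot b\ge0$, then $\ell\ge v\cdot(b+2v-r_0b)\ge2$. This contradicts (9), since $r_0+\kappa=1+\cos1-\sin1<1$.

It remains to consider $n\ge3$ and $\angle(v,b)=\pi/2+\alpha$, with $0<\alpha\le\pi/2$. The quantity $v\cdot x^\perp$ goes from $-r_0\sin\alpha$ to $2-\sin\alpha$. When it first vanishes, $\angle(x^\perp,b)\ge\alpha$. Since $|x^\perp|>r_0-\mu$ throughout, reaching that point takes a length at least $(r_0-\mu)\alpha$. The rest takes at least $2-\sin\alpha$. The convex function $\alpha\cos1-\sin\alpha$ on $[0,\pi/2]$ is minimal at $\alpha=1$, so
$$\ell\ge2+\cos1-\sin1-2\mu=1+r_0+\kappa-2\mu.$$
This contradicts (9) and proves the claim.

**Case 2: Logic-based controllers, $n\ge3$.** A round starts at a state $(x_0,m_0)$ with $|x_0^\perp|\le\mu$. Choose a unit vector $b\in E$ with $x_0^\perp=-|x_0^\perp|b$, and let $y_0=x_0+b/\sqrt2$. Consider a nominal solution $(\tilde y,\tilde m)$ from $(y_0,m_0)$, stopped at the first point $y_1$ with $|y_1-x_0|=1-\mu$. Let $\ell$ be its length.

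We claim that $b\cdot u>\mu|u|$ on a set of flow times of positive measure. Otherwise $b\cdot(y_1-y_0)\le\mu\ell$, and
$$(1-\mu)^2=\Bigl|\frac{b}{\sqrt2}+y_1-y_0\Bigr|^2\le\frac12+\sqrt2\,\mu\ell+\ell^2\le\frac12+(\ell+\mu)^2.$$
This gives $\ell\ge1/\sqrt2-3\mu$. On the other hand, $|y_0^\perp|\ge1/\sqrt2-\mu$, and $|\tilde y^\perp|\le1$ throughout. With $\kappa=\sqrt2-1$, inequality (8) gives $\ell\le1/\sqrt2-14\mu$, a contradiction.

Choose a flow time $t_*>0$ at which the state lies in $\mathcal F$ and the control $u_*$ satisfies $b\cdot u_*>\mu|u_*|$. We replay the nominal solution up to $t_*$ at a high speed $k$:
$$y(t)=\tilde y(kt),\qquad m(t,j)=\tilde m(kt,j),\qquad x(t)=x_0+\frac{\tilde y(kt)-y_0}{k}.$$
Because $f\equiv0$, this solves (2) with the continuous noise $e=y-x$. Next we hold $(y,m)$ fixed, again with $e=y-x$, until the robot has moved a distance $\mu^2$ in the direction $u_*$. This ends the round.

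For large $k$, we have $|e|\le1-\mu+\mu^2+O(1/k)<1$, and the length of the round lies in $[\mu^2,1]$. Its endpoint satisfies
$$|x^\perp|^2\le|x_0^\perp|^2-2\mu^3|x_0^\perp|+\mu^4+O(1/k)\le\mu^2-\mu^4+O(1/k)<\mu^2,$$
where the second inequality uses convexity in $|x_0^\perp|\in[0,\mu]$. So the next round can begin.

**The detour.** Return to the original units. After finitely many rounds, the robot has traveled a length $\ell\ge H/2$ and has $|x^\perp|\le\delta$. The Lipschitz bound in Appendix A gives $V(x)\ge V(x_H)-\delta-\mu\ell$. Now switch the noise off. Reaching $\mathcal B(x_d,2\delta)$ takes a further length at least $V(x)-2\delta$. Therefore
$$\Delta(K,\delta)\ge(1-\mu)H/2-3\delta\ge H/4=:c_0.\qquad∎$$

### C. Proof of Lemma 2

In an exact run we discard the jumps that precede the first flow, so the run starts in the flow set.

**The plane.** The basic conditions are immediate. In an exact run, $a\cdot z$ increases at unit rate, so no further jump occurs. Since $|z(0)|-a\cdot z(0)\le2+2\lambda$, item i) holds for $\lambda\le\eta/4$.

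Take $\nu=\lambda/2$. After a jump in a $\nu$-run, $a\cdot\zeta\ge\lambda-\nu>0$, and this quantity increases. Hence $a\cdot z>-1-\nu$ from then on, and there is no second jump. On each of the at most two flow intervals, the bounded quantity $a\cdot\zeta$ increases at rate at least $1-\nu$. This proves ii).

From now on, $n\ge3$.

**Step 1: Well-posedness.** The sets and the graph of the jump map are closed and bounded. The segment in (J1) has length $3\lambda$ and lies between $g$ and $z$. It therefore meets $\Sigma$, and $g^+$ exists.

Let $a_*$ attain the maximum in (3) for $g^+$. The normalization of $a_*+4h\hat g^+$ is within $8h$ of $a_*$, and its inner product with $\hat g^+$ is at least $2h$. A point $a^+\in\mathbb A$ within $h$ of it satisfies (5), because $54h\le\lambda^2$.

In the dynamic case, (4) implies $|g|<8$, and both $|g|$ and $a\cdot g-h|g|$ increase during flows. So flows do not leave $\mathcal Q$.

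**Step 2: Item ii).** Take $\nu=\lambda^4/64$. At a (J1) jump,
$$d\cdot(\zeta-g)\ge|z-g|-|z-\zeta|\ge5\lambda.$$
Replacing $g$ by $g+\tau d$ therefore lowers $|\zeta-g|^2$ by at least $\tau(10\lambda-\tau)\ge9\lambda^2$. Since $|\zeta-g|\le16$, rounding to $g^+$ adds at most $33h\le\lambda^2$. Thus
$$|\zeta-g^+|^2\le|\zeta-g|^2-8\lambda^2.\tag{10}$$

Define
$$W=\begin{cases}|\zeta|^2-|\zeta-g|^2&\text{for the logic-based selector},\\ |g|-|\zeta-g|^2/\lambda&\text{for the dynamic selector}.\end{cases}$$
During flows, $W'=2g\cdot\zeta'\ge2(h-\nu)\lambda\ge\lambda^4$ in the first case, and $W'\ge h-32\nu/\lambda\ge\lambda^4$ in the second. A (J2) jump leaves $W$ unchanged. By (10) and $|g^+-g|\le5\lambda$, a (J1) jump raises $W$ by at least $8\lambda^2$. Since $W$ is bounded, so are the duration and the number of (J1) jumps.

After the last (J1) jump, $g$ is Lipschitz in $s$ and hence converges. Between consecutive later jumps, $a$ is fixed and $a\cdot z-q(z,g)$ falls by at least $\lambda^2$. By continuity of $q$, this cannot happen infinitely often if the values of $z$ at the jumps converge.

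**Step 3: An estimate for exact runs.** Put $\psi=a\cdot z$, so that $\psi\le q(z,g)$ by (3). Initially $\psi\ge-2\lambda^2$. During flows $\psi'=1$, and (J2) jumps increase $\psi$.

At a (J1) jump, $g+\tau d$ is a convex combination of $g$ and $z$. A maximizer in (3) for $g$ has nonnegative inner product with both, so $q(z,g+\tau d)\ge q(z,g)$. Rounding changes the unit direction by at most $2h/\lambda$. By the distance formula in (3), it changes $q$ by at most $12\lambda^2$. In view of (5), the jump lowers $\psi$ by at most $13\lambda^2$.

Each (J1) jump occurs at $|z-g|=1+6\lambda$ and lowers this distance by at least $\lambda/2$. Hence there are at most $1+2s/\lambda$ of them by time $s$. In the dynamic case there is at most one, because $z-g$ is constant during flows. In both cases,
$$\psi(s)\ge(1-26\lambda)s-15\lambda^2.\tag{11}$$
Since $\psi\le6$, every exact run has duration at most $9$.

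**Step 4: Item i), logic-based selector.** Integrating $(|z|^2)'=2\psi$ and using (11) gives $|z(s)|^2\ge|z(0)|^2+s^2-O(\lambda)$. Hence
$$s+|z(0)|\le\sqrt2\,|z(s)|+O(\sqrt\lambda).$$
Whenever $|z(s)|\le1+6\lambda$, the loss $s-|z(s)|+|z(0)|$ is therefore at most $\sqrt2-1+O(\sqrt\lambda)$.

Whenever $|z|>1+6\lambda$ during a flow, we have $|z|>|z-g|$, so $z\cdot g>0$ and $q=|z|$. By (4), $|z|'\ge1-2\lambda^2$. Such times add at most $18\lambda^2$ to the loss. Item i) follows for small $\lambda$.

**Step 5: Item i), dynamic selector.** When $z\cdot g<0$, put
$$b=g-z,\qquad\beta=\arccos(|g|/|b|),\qquad\gamma=\angle(g,b),$$
and note that $0\le\gamma<\beta$. Define
$$U(z,g)=\begin{cases}|b|\sin\beta-|g|(\beta-\gamma),&z\cdot g<0,\\ |z|,&z\cdot g\ge0.\end{cases}$$
If $g\ne0$ and $z\cdot g=0$, then $\gamma=\beta$ and the two expressions agree. Also $\bigl|U-|z|\bigr|\le4|g|$. So $U$ is uniformly continuous on $\mathcal Z\times\{|g|\le8\}$, and it does not depend on $\lambda$.

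For fixed $|g|$ and $|b|$, the norm $|z|=|g-b|$ is $|g|$-Lipschitz in $\gamma$. Thus $|z|-U$ is nonincreasing in $\gamma\in[0,\beta]$. It vanishes at $\gamma=\beta$, and at $\gamma=0$ it equals
$$|b|\,(1-\cos\beta-\sin\beta+\beta\cos\beta).$$
The bracket has derivative $(1-\beta)\sin\beta$, so it is maximal at $\beta=1$. Consequently,
$$0\le|z|-U(z,g)\le(1-\sin1)\,|z-g|.\tag{12}$$

Consider a flow at a time $s\ge2\lambda$. By (11), $q\ge\psi\ge\lambda$. The unit vector $v=P/q$ then satisfies
$$a\cdot v\ge\psi/q\ge1-2\lambda.$$
Since $(z\cdot g)'=a\cdot g+\psi>0$, the times at which $z\cdot g=0$ have measure zero. If $z\cdot g>0$, then $U'=a\cdot v$.

If $z\cdot g<0$, recall that $b$ is constant and $g'=a$. The vector $v$ is orthogonal to $g$ and points in the direction of increasing $\gamma$. At fixed $b$, we have $\partial U/\partial|g|=-(\beta-\gamma)$ and $\partial U/\partial\gamma=|g|$. Therefore
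$$U'=a\cdot v-(\beta-\gamma)\,a\cdot\hat g,\qquad|a\cdot\hat g|\le\sqrt{1-(a\cdot v)^2}\le2\sqrt\lambda.$$

In both cases $U'\ge1-4\sqrt\lambda$. The (J2) jumps do not change $U$. The single possible (J1) jump changes it by $o(1)$ as $\lambda\to0$, uniformly over runs. Integrating from $2\lambda$ to $s$ and using (12) and (4), we get
$$s\le|z(s)|-|z(0)|+(1-\sin1)(1+6\lambda)+o(1).$$
For $s\le2\lambda$, the loss is at most $4\lambda$. This proves i). ∎

### D. Proof of Theorem 2

Item iv) and the hybrid basic conditions follow from the construction and Lemma 2. For small $\delta$, we have $|u|\le3$. Since $N\cdot\xi\ge0$ on the unit sphere, (6) gives
$$u(y,m)\cdot\xi(y)\ge\sqrt{1-|y|}\qquad\text{for }|y|\le1.\tag{13}$$
The closed sets $\mathcal F$ and $\mathcal J$ cover $\mathcal Y\times\mathcal M$. If $|y|>1/2$ and no jump is possible, Peano's theorem and the right-continuity of $e$ provide a flow. Hence a bounded maximal solution with $|x|\ge3/4$ and finitely many jumps in bounded time is defined for all $t\ge0$.

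**Step 1: Nominal solutions.** By (13), nominal solutions stay in $\mathcal X$. In mode $0$,
$$\dot V=-|u|=-\min\{1,|x-x_d|\},$$
so this mode produces no excess. Also, $\varphi$ increases strictly in this mode near the decision cones. A selector phase can therefore begin only at $t=0$.

During that phase $|x|$ is nonincreasing. Set $ds=dt/(\delta|x|^2)$, that is, $\sin^2\theta\,dt=\delta\,ds$. By (6), $z=\chi(x)$ satisfies $z'=a$, so the phase is an exact run. By Lemma 2, it ends after a finite time and finitely many jumps. Along it,
$$|u|\le1+40\delta^2\sin^2\theta,\qquad\dot V=-\cos^2\theta-\dot\varphi,\qquad\varphi=\delta|z|+O(\delta^3).$$
Its contribution to the excess is therefore
$$\int(|u|+\dot V)\,dt\le\delta\bigl(s-|z(s)|+|z(0)|\bigr)+O(\delta^3)\le(\kappa+\eta)\delta$$
for small $\delta$, uniformly in the initial state. Afterwards the solution stays in mode $0$ and converges to $x_d$. Near $(x_d,0)$ the dynamics are $\dot x=x_d-x$. This proves i) and ii).

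In the remaining steps, fix a $\delta$-noise and a solution as in iii). Constants may depend on $\eta,\lambda,n,D,R$, and $\delta$ is sufficiently small.

**Step 2: Radial bounds.** If $3/4\le|x|\le1-2\delta$, then $|y|\le1-\delta$, and (13) gives $\xi(x)\cdot\dot x\ge\sqrt\delta-O(\delta)>0$. If $|x|\ge R\ge2D$, the angle between $u$ and $-\xi(x)$ is at most $\pi/6+O(\delta)$. Hence $1-2\delta\le|x|\le R$ at all times, and
$$|\xi(x)-\xi(y)|\le\frac{|x-y|}{\sqrt{|x||y|}}\le\frac{\delta}{1-3\delta}.\tag{14}$$

**Step 3: There is at most one selector phase.** During a selector phase, put $ds=dt/(\delta|\bar y|^2)$, $z=\chi(y)$ and $\zeta=\chi(x)$. By (6) and (14),
$$|z-\zeta|\le1+O(\delta),\qquad\zeta'=a+O(\delta).$$
The phase is thus a $\nu$-run, and it lasts an ordinary time $O(\delta)$. If it had infinitely many jumps, the values of $y$ at the jumps would converge, because $x$ is Lipschitz and $e$ has left limits. Lemma 2 excludes this.

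Let $\varphi_0=\frac12\arcsin\frac1{2D}$, and consider a flow in mode $0$ with $\varphi(x)\le\varphi_0$. Then $\bar y\in\mathcal S$ and $|\chi(y)|\ge3$. By (14), $\varphi(x)\ge\delta$ and $\angle(\omega(x),\omega(y))\le\pi/6$. It follows that
$$\frac{d}{dt}\varphi(x)=\frac{\sin\theta(\bar y)\,w(x)\cdot w(y)+O(\delta)}{|x|}\ge c_1\tag{15}$$
for a constant $c_1>0$.

By (14), the selector is entered from mode $0$ only when $x\in\mathcal C_{4.5}$, and it is left only when $x\notin\mathcal C_{4.5}$. By (15), a flow in mode $0$ cannot enter $\mathcal C_{4.5}$, and it stays there for a time $O(\delta)$ at most. So there is at most one selector phase. After an initial time and length $O(\delta)$, the solution remains in mode $0$. In particular, it has finitely many jumps and is defined for all $t\ge0$.

**Step 4: The final phase.** Put $\rho=1-2\delta$. We claim that, while $|x-x_d|\ge2\delta$,
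$$\Bigl|\frac u{|u|}-N_\rho(x)\Bigr|=O\Bigl(\sqrt\delta+\frac\delta{\varphi(x)}+\frac\delta{|x-x_d|}\Bigr).\tag{16}$$
This is trivial if $\varphi(x)$ or $|x-x_d|$ is at most $100\delta$, so assume otherwise. By (6), $u/|u|=N_1(\bar y)+O(\sqrt\delta)$.

Join $(\rho,x)$ to $(1,\bar y)$ by a path of pairs $(\tilde\rho,\tilde x)$ with $\rho\le\tilde\rho\le1$, $|\tilde x|\ge\tilde\rho$ and $|\tilde x-x|\le10\delta$. Along this path, the first expression in (1) varies by $O(\delta/|x-x_d|)$. If the path meets a shadow region, then $\varphi$ is bounded away from $\pi$ on it, and the second expression varies by $O(\sqrt\delta+\delta/\varphi(x))$. If both expressions are used, they agree at some point of the path. This proves (16).

Both vectors in (16) are unit vectors. Squaring gives
$$|u|+\frac d{dt}V_\rho(x)=\frac{|u|}2\Bigl|\frac u{|u|}-N_\rho(x)\Bigr|^2\le C_1|u|\Bigl(\delta+\frac{\delta^2}{\varphi(x)^2}+\frac{\delta^2}{|x-x_d|^2}\Bigr)\tag{17}$$
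for a constant $C_1$.

Let $\ell$ be the length traveled in this phase up to any time before the first visit to $\mathcal B(x_d,2\delta)$. By (15) and $\varphi\ge\delta$, the integral of $|u|\delta^2/\varphi^2$ is $O(\delta+\delta^2\ell)$.

In a fixed ball around the target, $\dot x=x_d-x-e$. There, whenever $|x-x_d|\ge2\delta$,
$$\frac d{dt}|x-x_d|\le-(|x-x_d|-\delta)\le-|u|/3.\tag{18}$$
So the integral of $|u|\delta^2/|x-x_d|^2$ is also $O(\delta+\delta^2\ell)$.

Since $V_\rho\le V$ on $\mathcal X$, the final phase starts with $V_\rho\le V(x(0))+O(\delta)$. Integrating (17) now gives
$$\ell\le V(x(0))+O\bigl(\delta(1+\ell)\bigr).$$
As $V$ is bounded on $\mathcal X\cap\mathcal B(0,R)$, this yields $\ell\le V(x(0))+O(\delta)$. Adding the initial length $O(\delta)$ proves $\Delta(K,\delta)\le C\delta$.

Outside $\mathcal B(x_d,2\delta)$ the speed is at least $\delta$, so this ball is reached in finite time. By (18), the solution remains in it. ∎

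## References

[1] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robotics Research*, vol. 5, 1986.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Advances in Applied Mathematics*, vol. 11, 1990.

[3] E. D. Sontag, "Stability and stabilization: Discontinuities and the effect of disturbances," arXiv:math/9902026, 1999.

[4] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," *American Control Conference*, 2006.

[5] S. Berkane, A. Bisoffi, and D. V. Dimarogonas, "A hybrid controller for obstacle avoidance in an $n$-dimensional Euclidean space," arXiv:1903.04392, 2019.

[6] S. Berkane, A. Bisoffi, and D. V. Dimarogonas, "Obstacle avoidance via hybrid feedback," arXiv:2102.02883, 2021.

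[7] J. de Priester, R. G. Sanfelice, and N. van de Wouw, "Hysteresis-based RL: Robustifying reinforcement learning-based control policies via hybrid control," arXiv:2204.00654, 2022.

[8] F. Ancona and A. Bressan, "Nearly time optimal stabilizing patchy feedbacks," arXiv:math/0512531, 2005.

[9] C. Prieur and E. Trélat, "Quasi-optimal robust stabilization of control systems," arXiv:math/0607457, 2006.

[10] I. Cheniouni, S. Berkane, and A. Tayebi, "Safe and quasi-optimal autonomous navigation in environments with convex obstacles," arXiv:2308.13425, 2023.

[11] I. Cheniouni, S. Berkane, and A. Tayebi, "Hybrid feedback control for global and optimal safe navigation," arXiv:2402.17038, 2024.

[12] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[13] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian J. Mathematics*, vol. 6, 1954.
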